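\documentclass[runningheads,envcountsect]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\infi}{\mathrm{inf}}
\newcommand{\res}[1]{{\restriction_{#1}}}

\begin{document}
\title{On the oracles that learn finite families of algebraic structures from computable copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Finite Families from Computable Copies}
\institute{}
\maketitle

\begin{abstract}
A learner for a family of structures has to succeed on all of their copies. Yet, when Bazhenov and San Mauro showed that a learnable pair may defeat every computable learner, they used computable copies only. We ask for which oracles it is enough to test a learner on computable copies. We prove that a low oracle can tell apart, in the limit, all computable copies of two structures that no learner at all can tell apart on arbitrary copies. We characterize the oracles with this ability by a domination property. Below the Halting set, they are those that are high or compute a diagonally noncomputable function. Among the Martin-L\"of random sets, they are those that are high or not weakly $2$-random.
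\end{abstract}

\section{Introduction}

In the theory of learning in the limit, what can be learned depends on how the data may be presented. Gold~\cite{Gold} already observed that learners become much stronger if they are promised a primitive recursive presentation. By contrast, Blum and Blum~\cite{BB} proved that the promise of a \emph{computable} presentation is of no use to a computable learner. For learners with an oracle, computable data are a natural setting: Adleman and Blum~\cite{AB} showed that the oracles identifying all computable functions are the high ones, and classifiers that need to converge only on computable sets are studied in~\cite{Stephan,CKSS}.

Fokina, K\"otzing, and San Mauro~\cite{FKS} and Bazhenov, Fokina, and San Mauro~\cite{BFS} developed a paradigm in which the learner watches a countable structure grow and has to settle on its isomorphism type. The observed copy may have any Turing degree. A family is then learnable exactly if its members are separated by infinitary $\Sigma_2$ sentences~\cite{BFS}. Later work has varied the criterion of success and the uniformity of the learner~\cite{BCS,BCJSS,CR}, while still allowing arbitrary copies.

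Bazhenov and San Mauro~\cite{BS} examined the oracles needed for finite families of computable structures. They proved that $\mathbf{0}'$ learns every learnable one, and they built a learnable pair with no computable learner. The two results concern different data: the upper bound holds for all copies, whereas the lower bound is witnessed by a computable sequence of copies. This suggests a question which, to our knowledge, has not been considered. \emph{For which oracles does learning the computable copies of a finite family amount to learning the family?} The analogous gap between computable and arbitrary copies is a central theme in the study of categoricity~\cite{AKMS,Chisholm,Kalimullin}.

The results of~\cite{BB,AB} suggest that highness is the dividing line. We show that this is right for c.e.\ oracles and wrong in general: a \emph{low} oracle can learn, from computable copies, a pair of structures with the same infinitary $\Sigma_2$ theory. In Theorem~\ref{thm:main}, we characterize the oracles that learn some unlearnable family from computable copies. We call them quasi-high, as they are defined by weakening Martin's domination property. We then determine them in classical terms within two classes (Corollary~\ref{cor:main}). A $\Delta^0_2$ oracle is quasi-high if and only if it is high or computes a diagonally noncomputable function. A Martin-L\"of random oracle is quasi-high if and only if it is high or not weakly $2$-random. For all remaining oracles in these classes, computable copies are as hard to learn as arbitrary ones.

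\section{Preliminaries}

For computability theory and randomness we follow~\cite{Soare,DH}. We code finite sequences by numbers so that the code of a sequence exceeds its length and all its entries.

\subsubsection*{Structures and formulas.}
As in~\cite{BFS}, signatures are finite and relational, and infinite structures have domain $\omega$. We write $\Sc\res{n}$ for the restriction of $\Sc$ to $\{0,\dots,n-1\}$. If $\pi$ is a permutation of $\omega$, then $\Sc[\pi]$ is the copy of $\Sc$ for which $\pi\colon\Sc[\pi]\to\Sc$ is an isomorphism. A $\Sigma^{\infi}_2$ sentence is a countable disjunction of sentences $\exists\bar x\bigwedge\Theta(\bar x)$, where $\Theta$ is a set of finitary universal formulas. It is $\Sigma^c_2(Z)$ if the disjunction and the conjunctions are uniformly $Z$-c.e. Every $\Sigma^{\infi}_2$ sentence is $\Sigma^c_2(Z)$ for some $Z$.

\subsubsection*{Oracles.}
An oracle $X$ is \emph{high} if $\emptyset''\leq_T X'$. By Martin's theorem, this holds exactly if $X$ computes a function dominating all computable functions. It is \emph{DNC} if it computes a function $f$ with $f(e)\neq\varphi_e(e)$ for all $e$, and \emph{hyperimmune-free} if each $X$-computable function is bounded by a computable one.

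Let $\mu$ be the fair-coin measure. A set is \emph{weakly $2$-random} if it lies in no null $\Pi^0_2$ class. Such sets are Martin-L\"of random. We use Solovay's criterion: if the classes $\mathcal{V}_n$ are uniformly $\Sigma^0_1$ and $\sum_n\mu(\mathcal{V}_n)<\infty$, then a Martin-L\"of random set lies in only finitely many of them. Two more facts will be needed.

\begin{lemma}[Kjos-Hanssen, Merkle, Stephan {\cite[Theorem 5.1]{KMS}}]\label{lem:kms}
An oracle is high or DNC if and only if it computes a function that agrees with each computable function at only finitely many places.
\end{lemma}

\begin{lemma}[folklore]\label{lem:intervals}
If $X$ is not high and $u$ is an $X$-computable function, then there is a computable sequence $m_0<m_1<\cdots$ such that $u(m_j)\leq m_{j+1}$ for infinitely many $j$.
\end{lemma}
\begin{proof}
We may assume that $u$ is nondecreasing. Take a computable increasing $g$ with $g(n)>n$ for all $n$ and $g(n)\geq u(n)$ for infinitely many $n$. Let $l_0=0$ and $l_{j+1}=g(l_j)$. If $l_j\leq n<l_{j+1}$ and $u(n)\leq g(n)$, then $u(l_j)\leq l_{j+2}$. So one of $(l_{2j})_j$ and $(l_{2j+1})_j$ works.
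\qed
\end{proof}

\subsection{The framework (for computable copies)}

Throughout, a \emph{family} $\K$ is a finite set of pairwise nonisomorphic computable structures in one signature. A \emph{learner} $M$ assigns to each $\Sc\res{n}$, where $\Sc$ is a copy of a member of $\K$, either a conjecture $\ulcorner\A\urcorner$ with $\A\in\K$ or the symbol~$?$. It \emph{succeeds} on a copy $\Sc$ of $\A$ if $\lim_n M(\Sc\res{n})=\ulcorner\A\urcorner$.

\begin{itemize}
\item An oracle $X$ \emph{learns} $\K$ if some $X$-computable learner succeeds on all copies of the members of $\K$. The family is \emph{learnable} if some oracle learns it.
\item An oracle $X$ \emph{learns $\K$ from computable copies} if some $X$-computable learner succeeds on all computable copies of the members of $\K$.
\end{itemize}
The first notion is that of~\cite{BS}. In the second, the learner still sees only finite pieces of the copy and is not given an index for it.

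Since $\Sigma_2$ sentences are closed under finite conjunctions, the characterization from~\cite{BFS}, as stated in~\cite[Theorem 2.1]{BS}, can be put as follows.

\begin{theorem}[Bazhenov, Fokina, San Mauro]\label{thm:bfs}
An oracle $Z$ learns $\K$ if and only if, for all distinct $\A,\B\in\K$, some $\Sigma^c_2(Z)$ sentence is true in $\A$ and false in $\B$. The family is learnable if and only if the same holds with $\Sigma^{\infi}_2$ sentences.
\end{theorem}

\begin{remark}\label{rem:clues}
Our learners use Gold's identification by enumeration. We fix a computable list of \emph{clues}, each carrying a conjecture, and a condition for a clue to be \emph{refuted} on $\Sc$ which is uniformly c.e.\ in $\Sc\oplus X$. On input $\Sc\res{n}$, the learner follows the first clue that is not refuted in $n$ steps on the basis of $\Sc\res{n}$. It succeeds on $\Sc$ provided that some clue is never refuted and all such clues carry the right conjecture.
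\end{remark}

\section{The oracles that handle all learnable families}

We first record what becomes of the bounds of~\cite{BS} when only computable copies count. The lower bound is implicit in that paper, and it turns out to be exact.

\begin{proposition}\label{prop:high}
An oracle $X$ learns every learnable family from computable copies if and only if $X$ is high.
\end{proposition}
\begin{proof}
The proof of \cite[Theorem 4.1]{BS}, applied to the $\Delta^0_3$ set $\emptyset''$, gives a learnable pair and a computable sequence of copies of its members such that the $k$-th is a copy of the first member exactly when $k\in\emptyset''$. If $X$ learns this pair from computable copies, then $\emptyset''\leq_T X'$.

Conversely, let $d\leq_T X$ dominate all computable functions, and let $\K$ be learnable. By Theorem~\ref{thm:bfs}, each $\A\in\K$ has a tuple $\bar a_{\A}$ such that no tuple of another member satisfies all universal formulas true of $\bar a_{\A}$. A clue is a triple $(\A,\bar b,e)$ and carries $\ulcorner\A\urcorner$. It is refuted if, for some $t>\max\bar b$, no embedding of $\Sc\res{t}$ into $\A\res{d(t)+e}$ takes $\bar b$ to $\bar a_{\A}$.

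If this clue is never refuted, then $\bar b$ satisfies all universal formulas true of $\bar a_{\A}$, so $\Sc\cong\A$. If $\Sc$ is computable and $(\Sc,\bar b)\cong(\A,\bar a_{\A})$, then an embedding of $\Sc\res{t}$ into $\A$ taking $\bar b$ to $\bar a_{\A}$ can be found computably in $t$. So $(\A,\bar b,e)$ is never refuted when $e$ is large.
\qed
\end{proof}

\section{The oracles that handle some unlearnable family}

To learn a single unlearnable family from computable copies, a weaker kind of domination is enough.

An \emph{edge} is a pair $(n,s)$ of natural numbers with $n<s$; we say that it \emph{leaves} $n$. The \emph{gaps} of a set $R\subseteq\omega$ are the edges formed by consecutive elements of $R$. A \emph{weighted coloring} is a pair $\Gamma=(c,w)$ of computable functions assigning to each edge a \emph{color} $c(n,s)\in\omega$ and a \emph{weight} $w(n,s)\in\omega$. Given $h\colon\omega\to\omega$, an edge is \emph{$h$-heavy} if
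\[
w(n,s)>h(c(n,s)).
\]

\begin{definition}
Let $\Gamma$ be a weighted coloring.
\begin{enumerate}
\item A function $h$ \emph{tames} $\Gamma$ if every infinite computable set has only finitely many $h$-heavy gaps. An oracle tames $\Gamma$ if it computes such a function.
\item $\Gamma$ is \emph{$Z$-unbounded} if, for every $h\leq_T Z$ and every $n$, some $h$-heavy edge leaves $n$.
\item $\Gamma$ is \emph{unbounded} if it is $Z$-unbounded for all $Z$. Equivalently, for every $n$ there is a color $k$ such that the edges of color $k$ leaving $n$ have arbitrarily large weights.
\end{enumerate}
An oracle is \emph{quasi-high} if it tames some unbounded weighted coloring.
\end{definition}

For instance, the coloring with $c(n,s)=n$ and $w(n,s)=s$ is unbounded, and it is tamed by any function that dominates all computable functions. So high oracles are quasi-high.

\begin{theorem}\label{thm:main}
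Let $X$ and $Z$ be oracles.
\begin{enumerate}
\item[(a)] There is a family that $X$ learns from computable copies and $Z$ does not learn if and only if $X$ tames some $Z$-unbounded weighted coloring.
\item[(b)] $X$ learns some unlearnable family from computable copies if and only if $X$ is quasi-high. In that case, the family can be taken to be a pair of structures with the same $\Sigma^{\infi}_2$ theory.
\end{enumerate}
\end{theorem}

\begin{proof}
We first pass from families to colorings, and then construct a pair of structures from a given coloring.

\subsection*{From families to colorings}

The next lemma refines the locking sequence argument of~\cite{BB}. An edge describes how a copy of $\A$ can imitate $\B$ for a while, and its weight is the duration of the imitation.

\begin{lemma}\label{lem:tocoloring}
For all distinct members $\A,\B$ of a family $\K$, there is a weighted coloring $\Gamma_{\A,\B}$ such that:
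\begin{enumerate}
\item[(i)] every oracle that learns $\K$ from computable copies tames $\Gamma_{\A,\B}$;
\item[(ii)] for every $Z$, if $\Gamma_{\A,\B}$ is not $Z$-unbounded, then some $\Sigma^c_2(Z)$ sentence is true in $\A$ and false in $\B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $(n,s)$ \emph{proper} if $s$ codes the sequence of values of an embedding $e\colon\B\res{t}\to\A$ whose range includes $\{0,\dots,n-1\}$. A proper edge has color $\bar b=(e^{-1}(0),\dots,e^{-1}(n-1))$ and weight $t$. The other edges have color and weight $0$, so they are never heavy.

\smallskip
(i) Let the $X$-computable learner $M$ succeed on all computable copies. For a tuple $\bar b$ without repetitions, let $\pi_{\bar b}$ be the permutation of $\omega$ that lists $\bar b$ and then the remaining numbers in increasing order. Let $h(\bar b)$ be the least $t$ such that, for every rearrangement $\bar b'$ of $\bar b$,
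\[
M(\B[\pi_{\bar b'}]\res{m})=\ulcorner\B\urcorner\quad\text{for some $m$ with }|\bar b|<m\leq t.
\]
This exists because each $\B[\pi_{\bar b'}]$ is a computable copy of $\B$. Let $h$ be $0$ on all other numbers. Then $h\leq_T X$.

Given a computable set $\{n_0<n_1<\cdots\}$, we build a computable permutation $\pi$ that maps each $\{0,\dots,n_j-1\}$ onto itself. Below $n_0$ it is the identity. Suppose that $\pi$ is defined below $n=n_j$, and let $s=n_{j+1}$. If $(n,s)$ is not proper, extend $\pi$ by the identity. Otherwise, take $e,t,\bar b$ as above and let
\[
\bar b'=(e^{-1}(\pi(0)),\dots,e^{-1}(\pi(n-1))).
\]
This is a rearrangement of $\bar b$, and $\pi_{\bar b'}$ permutes $\{0,\dots,t-1\}$. Put $\pi(i)=e(\pi_{\bar b'}(i))$ for $i<t$. This is injective and agrees with the values already defined. Since $s$ exceeds $t$ and all values of $e$, we can extend it to a permutation of $\{0,\dots,s-1\}$.

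At a proper gap we have ensured that $\A[\pi]\res{t}=\B[\pi_{\bar b'}]\res{t}$. Hence, if $(n_j,n_{j+1})$ is $h$-heavy, then $M$ conjectures $\ulcorner\B\urcorner$ on $\A[\pi]\res{m}$ for some $m>n_j$. As $\A[\pi]$ is a computable copy of $\A$, this happens for only finitely many $j$.

\smallskip
(ii) Suppose that $h\leq_T Z$ and no $h$-heavy edge leaves $n$. For each $n$-tuple $\bar b$ without repetitions, let $t_{\bar b}$ be the least number exceeding $h(\bar b)$ and all entries of $\bar b$. Let $\delta_{\bar b}(\bar x)$ be the existential formula saying that there is an embedding of $\B\res{t_{\bar b}}$ taking $\bar b$ to $\bar x$. Clearly $\B\models\delta_{\bar b}(\bar b)$. On the other hand, $\A\models\neg\delta_{\bar b}(0,\dots,n-1)$, since the code $s$ of such an embedding would give an $h$-heavy edge $(n,s)$. So the required sentence is
\[
\exists x_0\dots\exists x_{n-1}\Big[\bigwedge_{i<j<n}x_i\neq x_j\ \&\ \bigwedge_{\bar b}\neg\delta_{\bar b}(\bar x)\Big].
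\]
\qed
\end{proof}

\subsection*{Construction}

Now let $\Gamma=(c,w)$ be any weighted coloring. As in~\cite{BS}, our two structures consist of a common base and a special part, and they differ only in the sign of the special part.

We regard each edge $(n,s)$ as an \emph{arrow} with source $n$, target $s$, color $c(n,s)$, and weight $w(n,s)$. For all $n,k$, we add a further arrow $p_{n,k}$, called a \emph{phantom}. It has source $n$, color $k$, infinite weight, and no target. Consider the following sets of arrows:
\[
D=\{(m,s) : m<s\},\qquad D_{n,k}=\{(m,s) : m<s\leq n\}\cup\{p_{n,k}\}.
\]
A \emph{block} is a copy of one of these sets together with a sign, $+$ or $-$. For $\circ\in\{+,-\}$, the domain of $\CC^{\circ}_\Gamma$ is the disjoint union of:
\begin{enumerate}
\item[(A)] a \emph{spine} $\{\underline{m} : m\in\omega\}$;
\item[(B)] for all $n,k$ and each sign, infinitely many blocks $D_{n,k}$ of that sign;
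\item[(C)] one block $D$ of sign $\circ$.
\end{enumerate}
The spine carries a predicate for $\underline 0$ and the successor relation. A binary relation holds of two arrows exactly if they lie in the same block, and a unary predicate holds exactly of the arrows in positive blocks. Four more binary relations link arrows $x$ to the spine:
\begin{itemize}
\item $\mathrm{Src}(x,\underline m)$, $\mathrm{Tgt}(x,\underline m)$, and $\mathrm{Col}(x,\underline m)$ hold exactly if $m$ is, respectively, the source, the target, and the color of $x$;
\item $\mathrm{Wt}(x,\underline m)$ holds exactly if the weight of $x$ exceeds $m$.
\end{itemize}
We fix the natural computable presentations of $\CC^+_\Gamma$ and $\CC^-_\Gamma$, in which parts (A) and (B) are shared. The two structures are not isomorphic, because each has just one infinite block.

\subsection*{Verification}

\begin{lemma}\label{lem:learner}
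If $X$ tames $\Gamma$, then $X$ learns $\{\CC^+_\Gamma,\CC^-_\Gamma\}$ from computable copies. If there is $h\leq_T X$ for which no edge is $h$-heavy, then $X$ learns $\{\CC^+_\Gamma,\CC^-_\Gamma\}$.
\end{lemma}
\begin{proof}
Let $h\leq_T X$ witness the hypothesis, and let $\Sc$ be a copy of one of the two structures. The element $\underline m$ of $\Sc$ can be found uniformly from $\Sc$ and $m$.

The \emph{walk} from an arrow $x$ is the following sequence. Put $x_0=x$. If $x_j$ has a target, let $x_{j+1}$ be the least number which, in $\Sc$, is an arrow of the block of $x$ whose source is that target. If $x_j$ is a phantom, the walk ends. In the block $D$, every walk is infinite. In a block $D_{n,k}$, the sources increase until they reach $n$, so every walk ends at the phantom.

A clue is a triple $(x,y,\circ)$ and carries $\ulcorner\CC^\circ_\Gamma\urcorner$. It is refuted if $\mathrm{Tgt}(x,y)$ fails, or the sign of $x$ is not $\circ$, or some arrow $x_j$ of the walk from $x$ satisfies $\mathrm{Wt}(x_j,\underline{h(k)})$, where $k$ is the color of $x_j$. This condition is uniformly c.e.\ in $\Sc\oplus X$, since we can test $x_j$ before searching for its target. A phantom has infinite weight. So, if a clue is never refuted, then $x$ lies in the infinite block and the conjecture is right.

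Now take a walk $x_0,x_1,\dots$ in the infinite block. If $\Sc$ is computable, then the sources of the $x_j$ form an infinite computable set whose gaps are precisely the $x_j$. Hence only finitely many of them are $h$-heavy. Under the second hypothesis, this is true for every $\Sc$. The walk from $x_j$ is $x_j,x_{j+1},\dots$. So, for large $j$, the clue consisting of $x_j$, its target, and its sign is never refuted. Remark~\ref{rem:clues} applies.
\qed
\end{proof}

\begin{lemma}\label{lem:theory}
If $\Gamma$ is $Z$-unbounded, then $\CC^+_\Gamma$ and $\CC^-_\Gamma$ satisfy the same $\Sigma^c_2(Z)$ sentences.
\end{lemma}
\begin{proof}
Suppose not. By symmetry, we may assume that there are a tuple $\bar a$ of $\CC^+_\Gamma$ and a $Z$-c.e.\ set $\Theta$ of universal formulas true of $\bar a$ such that no tuple of $\CC^-_\Gamma$ satisfies all of $\Theta$. Fix $n$ such that the entries of $\bar a$ in the infinite block have targets at most $n$.

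Given $k$, effectively choose a positive block $E$ of the form $D_{n,k}$ that contains no entry of $\bar a$. Let $\bar b$ be the tuple of $\CC^-_\Gamma$ obtained from $\bar a$ by replacing each entry in the infinite block with the same edge in $E$. Using $Z$, find $\theta\in\Theta$ and a finite substructure $F\subseteq\CC^-_\Gamma$ containing $\bar b$ in which $\theta(\bar b)$ fails. Let $m_k$ exceed every $m$ with $\underline m\in F$.

We claim that no edge $(n,s)$ of color $k$ has both $s\geq m_k$ and $w(n,s)\geq m_k$. Such an edge would have the same relations to the spine elements of $F$ as $p_{n,k}$. We could then embed $F$ into $\CC^+_\Gamma$ as follows:
\begin{itemize}
\item send $F\cap E$ into the infinite block, taking each edge to the same edge and the phantom to $(n,s)$;
\item send the elements of $F$ in the infinite block of $\CC^-_\Gamma$ to the same edges in a large enough finite negative block disjoint from $F$;
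\item fix all other elements.
\end{itemize}
This embedding takes $\bar b$ to $\bar a$, contradicting $\CC^+_\Gamma\models\theta(\bar a)$.

Let $h(k)$ be the largest of $m_k$ and the numbers $w(n,s)$ with $n<s<m_k$. Then $h\leq_T Z$ and, by the claim, no $h$-heavy edge leaves $n$. So $\Gamma$ is not $Z$-unbounded.
\qed
\end{proof}

We can now prove the theorem. Suppose that $X$ learns $\K$ from computable copies and $Z$ does not learn $\K$. By Theorem~\ref{thm:bfs}, there are distinct $\A,\B\in\K$ such that every $\Sigma^c_2(Z)$ sentence true in $\A$ is true in $\B$. By Lemma~\ref{lem:tocoloring}, $\Gamma_{\A,\B}$ is $Z$-unbounded and tamed by $X$. If $\K$ is unlearnable, then one choice of $\A,\B$ works for all $Z$, and so $\Gamma_{\A,\B}$ is unbounded.

Conversely, suppose that $X$ tames a $Z$-unbounded $\Gamma$. By Lemma~\ref{lem:learner}, $X$ learns $\{\CC^+_\Gamma,\CC^-_\Gamma\}$ from computable copies. By Lemma~\ref{lem:theory} and Theorem~\ref{thm:bfs}, $Z$ does not learn this pair. If $\Gamma$ is unbounded, then Lemma~\ref{lem:theory} applies to every $Z$, so the two structures have the same $\Sigma^{\infi}_2$ theory. This completes the proof of Theorem~\ref{thm:main}.
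\qed
\end{proof}

The gap also occurs among learnable families, and there it can be as wide as the upper bound of~\cite{BS} permits.

\begin{theorem}\label{thm:learnable}
Every quasi-high oracle learns from computable copies a pair $\K$ such that, for all $Z$, the oracle $Z$ learns $\K$ if and only if $\emptyset'\leq_T Z$.
\end{theorem}
\begin{proof}
Let $h\leq_T X$ tame an unbounded $\Gamma=(c,w)$. Let $r_t(i)$ be the stage at which $i$ enters $\emptyset'$, if this happens by stage $t$, and $0$ otherwise. Put $r(i)=\lim_t r_t(i)$. We define $\Gamma'=(c',w')$. If $s$ codes a triple $(s',i,t)$ with $n<s'$, let
\[
c'(n,s)=\langle c(n,s'),i\rangle,\qquad w'(n,s)=\min\{w(n,s'),r_t(i)\},
\]
where $\langle\cdot,\cdot\rangle$ is the usual pairing bijection. All other edges have color and weight $0$. Let $\K=\{\CC^+_{\Gamma'},\CC^-_{\Gamma'}\}$.

Put $h'(\langle k,i\rangle)=h(k)$. If $(n,s)$ is $h'$-heavy in $\Gamma'$, then $(n,s')$ is $h$-heavy in $\Gamma$, and $n<s'<s$. Given an infinite computable set, inserting $s'$ into each gap of the above form yields another computable set. Hence $h'$ tames $\Gamma'$, and $X$ learns $\K$ from computable copies. No edge of $\Gamma'$ is heavy for the function $\langle k,i\rangle\mapsto r(i)$, so $\emptyset'$ learns $\K$ by Lemma~\ref{lem:learner}.

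Suppose that $Z$ learns $\K$. By Theorem~\ref{thm:bfs} and Lemma~\ref{lem:theory}, there are $g\leq_T Z$ and $n$ such that no $g$-heavy edge of $\Gamma'$ leaves $n$. Choose $k$ such that the edges of color $k$ leaving $n$ have arbitrarily large weights in $\Gamma$. For every $i$, some edge leaving $n$ has color $\langle k,i\rangle$ and weight $r(i)$ in $\Gamma'$. Thus $g(\langle k,i\rangle)\geq r(i)$ for all $i$, and $\emptyset'\leq_T Z$.
\qed
\end{proof}

\section{The extent of the quasi-high oracles}

So far, our only examples of quasi-high oracles are high. To get others, we let the colors follow a limit approximation. An oracle can wait for a wrong guess to be abandoned, so it only has to make sure that computable sets seldom catch the approximation at a right guess.

\begin{theorem}\label{thm:positive}
An oracle $X$ is quasi-high in each of the following cases:
\begin{enumerate}
\item[(a)] $X\leq_T\emptyset'$ and $X$ is DNC;
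\item[(b)] $X$ is Martin-L\"of random and not weakly $2$-random.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to find a function $f\leq_T\emptyset'$ and an $X$-c.e.\ set $E\subseteq\omega^2$ such that
\begin{itemize}
\item[$(*)$] $E$ includes the graph of $f$ and has finite intersection with the graph of every computable function.
\end{itemize}
Indeed, let $(f_s)_s$ be a computable approximation to $f$. Put $w(n,s)=s$ and $c(n,s)=\langle n,r\rangle$, where $r\leq s$ is least such that $f_r(n)=f_{r+1}(n)=\dots=f_s(n)$. For each $n$, the color $c(n,s)$ is eventually constant, so this coloring is unbounded.

Let $h(\langle n,r\rangle)$ be the least $t\geq r$ such that either $f_t(n)\neq f_r(n)$ or $(n,f_r(n))$ has entered $E$ by stage $t$. By $(*)$, $h$ is total, and $h\leq_T X$. If an edge $(n,s)$ of color $\langle n,r\rangle$ is $h$-heavy, then this $t$ is less than $s$. The first alternative is then impossible, and so $(n,f_s(n))\in E$. Given an infinite computable $R$, put $g(n)=f_s(n)$ for each gap $(n,s)$ of $R$, and $g(n)=0$ for $n\notin R$. Each $h$-heavy gap gives a different point of $E$ on the graph of the computable function $g$. Hence $h$ tames the coloring.

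\smallskip
(a) Take $f\leq_T X$ as in Lemma~\ref{lem:kms}, and let $E$ be its graph.

\smallskip
(b) Let $X\in\bigcap_m\mathcal{V}_m$, where the $\mathcal{V}_m$ are uniformly $\Sigma^0_1$ and $\mu(\mathcal{V}_m)\to0$. Let $f(n)$ be the least $m$ with $\mu(\mathcal{V}_m)\leq2^{-n}$; then $f\leq_T\emptyset'$. Obtain $\mathcal{V}_{m,n}$ by enumerating $\mathcal{V}_m$ for as long as its measure stays at most $2^{-n}$. The set $E=\{(n,m) : X\in\mathcal{V}_{m,n}\}$ is $X$-c.e.\ and includes the graph of $f$. If $g$ is computable, then by Solovay's criterion $X\in\mathcal{V}_{g(n),n}$ for only finitely many $n$. So $(*)$ holds.
\qed
\end{proof}

We turn to the oracles for which the theorem of Blum and Blum survives. Part~(a) below adapts Bartoszy\'nski's argument on infinitely often equal functions~\cite{Bart}, whose effective version was studied by Rupprecht~\cite{Rupprecht}.

\begin{theorem}\label{thm:negative}
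Suppose that $X$ learns a family $\K$ from computable copies.
\begin{enumerate}
\item[(a)] If $X$ is neither high nor DNC, then $X$ learns $\K$.
\item[(b)] If $X$ is hyperimmune-free, then $\emptyset$ learns $\K$.
\item[(c)] If $X$ is weakly $2$-random and not high, then $\emptyset$ learns $\K$.
\end{enumerate}
In particular, none of these oracles is quasi-high.
\end{theorem}
\begin{proof}
Let $h\leq_T X$, and let $\Gamma=(c,w)$ be $X$-unbounded in case (a) and $\emptyset$-unbounded in cases (b) and (c). By Theorem~\ref{thm:main}, it is enough to find a computable set with infinitely many $h$-heavy gaps.

\smallskip
(a) Let $u(n)$ be the least $s$ such that $(n,s)$ is $h$-heavy. This function is total and $X$-computable. By Lemma~\ref{lem:intervals}, there is a computable increasing sequence $(m_j)_j$ for which the $X$-computable set $J=\{j : u(m_j)\leq m_{j+1}\}$ is infinite. Let $H(i)$ list the pairs $(j,u(m_j))$ for the first $i+1$ elements $j\geq i$ of $J$. By Lemma~\ref{lem:kms}, some computable $G$ agrees with $H$ infinitely often. We may assume that each $G(i)$ lists $i+1$ pairs $(j,s)$ with distinct $j\geq i$ and $m_j<s\leq m_{j+1}$.

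Successively choose $(j_i,s_i)$ from $G(i)$ so that $j_i\notin\{j_0,\dots,j_{i-1}\}$. The set $\{m_j : j\in\omega\}\cup\{s_i : i\in\omega\}$ is computable, since $s_i>i$. Each $(m_{j_i},s_i)$ is one of its gaps, and this gap is $h$-heavy whenever $G(i)=H(i)$.

\smallskip
(b) Take a computable $g\geq h$. Starting at $0$, repeatedly search for a $g$-heavy edge leaving the current point and move to its other end. The points visited form an infinite computable set all of whose gaps are $h$-heavy.

\smallskip
(c) Write $h=\Phi^X$. We first find chains of edges that are heavy for most oracles on which $\Phi$ is total. We then select edges from these chains that can be gaps of a single set.

\subsection*{Finding chains}

Let $\T_i$ be the class of all $Y$ such that $\Phi^Y$ converges on $0,\dots,i$, and let $\T=\bigcap_i\T_i$. This is a $\Pi^0_2$ class containing $X$, so $\mu(\T)>0$. Fix a computable list $(q_i)_i$ of the rationals in $(0,1)$ in which each occurs infinitely often. Let $g_i(k)$ be the least $t$ such that
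\[
\mu\{Y : \Phi^Y\text{ converges within $t$ steps on $0,\dots,i$ and $k$, and }\Phi^Y(k)\leq t\}>q_i.
\]
The $g_i$ are uniformly partial computable, and $g_i$ is total if $q_i<\mu(\T)$.

Starting at the point $i$, search $2^i$ times in succession for an edge $(n,s)$ leaving the current point $n$ with $g_i(c(n,s)){\downarrow}<w(n,s)$, and move to $s$. If all searches succeed, let $Q_i$ be the resulting chain of $2^i$ edges. Since $\Gamma$ is $\emptyset$-unbounded, $Q_i$ is defined whenever $q_i<\mu(\T)$. For each edge of $Q_i$, the class of $Y\in\T$ for which this edge is not $\Phi^Y$-heavy has measure at most $\mu(\T_i)-q_i$.

Call an edge \emph{$(Y,t)$-heavy} if $\Phi^Y$ converges on its color within $t$ steps to a value less than its weight. Let $I_{n,t}$ be the set of all $i$ with $n\leq i\leq t$ such that $Q_i$ is found within $t$ steps and lies in $[n,t]$. Let $\UU_{n,t}$ be the class of all $Y$ such that, for some $i\in I_{n,t}$, at most a fraction $2^{-n}$ of the edges of $Q_i$ fail to be $(Y,t)$-heavy. These classes are uniformly computable clopen sets, increasing in $t$. Put $\UU_n=\bigcup_t\UU_{n,t}$.

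If $i\geq n$ and $q_i<\mu(\T)$, then Markov's inequality gives
\[
\mu(\T\setminus\UU_n)\leq 2^n\,(\mu(\T_i)-q_i).
\]
For fixed $n$, the right side can be made arbitrarily small. Hence $\T\setminus\UU_n$ is a null $\Pi^0_2$ class, and $X\in\UU_n$ for every $n$. Apply Lemma~\ref{lem:intervals} to the function sending $n$ to the least $t$ with $X\in\UU_{n,t}$. We obtain a computable increasing sequence $(m_j)_j$ such that
\begin{equation}\label{eq:often}
X\in\UU_{m_j,m_{j+1}}\quad\text{for infinitely many }j.
\end{equation}

\subsection*{Selecting gaps}

Fix $j$, and write $n=m_j$ and $t=m_{j+1}$. Two edges \emph{overlap} if they intersect as open real intervals. A \emph{plan} is a set of pairwise nonoverlapping edges lying in $[n,t]$. We form a random plan. For each $i\in I_{n,t}$, pick an edge of $Q_i$ uniformly and independently. Then discard each edge that overlaps an edge picked for a smaller index.

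Two chains with $N$ and $N'$ edges have at most $N+N'$ overlapping pairs: such a pair is determined by the left end of its intersection, which is the left end of one of the edges. So the edges picked for $i'<i$ overlap with probability at most $2^{-i}+2^{-i'}\leq2\cdot2^{-i'}$. Summing over $i'\geq n$, the edge picked for any given $i$ is discarded with probability at most $4\cdot2^{-n}$. Therefore, for each $Y\in\UU_{n,t}$, the random plan lacks a $(Y,t)$-heavy edge with probability at most $5\cdot2^{-n}$.

By averaging, there is a plan $P_j$ for which the clopen class
\[
\mathcal{V}_j=\{Y\in\UU_{n,t} : \text{no edge of $P_j$ is $(Y,t)$-heavy}\}
\]
has measure at most $5\cdot2^{-n}\leq5\cdot2^{-j}$. We can find one effectively by checking all plans. By Solovay's criterion, $X$ lies in only finitely many $\mathcal{V}_j$. By (\ref{eq:often}), infinitely many $P_j$ thus contain an $h$-heavy edge. The numbers $m_j$ and the ends of the edges of all $P_j$ form a computable set, and every edge of every $P_j$ is one of its gaps.
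\qed
\end{proof}

Theorems~\ref{thm:main}, \ref{thm:positive}, and \ref{thm:negative} together give two dichotomies.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] Let $X\leq_T\emptyset'$. If $X$ is high or DNC, then $X$ learns an unlearnable pair from computable copies. Otherwise, $X$ learns every family that it learns from computable copies.
\item[(b)] Let $X$ be Martin-L\"of random. If $X$ is high or not weakly $2$-random, then $X$ learns an unlearnable pair from computable copies. Otherwise, every family that $X$ learns from computable copies is learned by $\emptyset$.
\end{enumerate}
\end{corollary}

By Arslanov's completeness criterion, a c.e.\ oracle falls under the first case of (a) only if it is high. By the Low Basis Theorem, however, there is a low DNC oracle. It learns an unlearnable pair from computable copies and, by Theorem~\ref{thm:learnable}, also a learnable pair that requires $\mathbf{0}'$. For either pair, the isomorphism types along any computable sequence of copies form a $\Delta^0_2$ set. So the coding argument of~\cite{BS} could not even show that these pairs lack a computable learner.

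\section{Conclusion}

We close with two problems that we have not settled.

First, the structures of Theorem~\ref{thm:main}(b) have the same $\Sigma^{\infi}_2$ theory, but a $\Sigma^{\infi}_3$ sentence separates them: it says that there is an infinite positive block. We do not know whether this is forced.

\begin{question}
Can an oracle that is not high learn, from computable copies, a pair of structures with the same $\Sigma^{\infi}_3$ theory?
\end{question}

Second, quasi-highness may deserve study as a highness property. It is implied by being high, and it implies being high or DNC. Neither implication reverses, as the low DNC and the hyperimmune-free DNC oracles show. We have described it in classical terms for the $\Delta^0_2$, the Martin-L\"of random, the hyperimmune-free, and the non-DNC oracles. It remains open whether every quasi-high oracle is high or satisfies condition $(*)$ from the proof of Theorem~\ref{thm:positive} for some $f$ and $E$.

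\end{document}
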